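\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\def\R{{\mathbb R}}
\def\X{{\cal X}}
\def\Y{{\cal Y}}
\def\F{{\cal F}}
\def\En{{\cal E}}
\def\Loc{{\cal L}}
\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\IND{{\mathbb I}}
\def\eps{\varepsilon}
\def\argmin{\mathop{\rm arg\,min}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Prototype estimates of Fr\'echet means and topological dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gy\"orfi, Humbert and Le Bars estimate Fr\'echet means and Fr\'echet regression functions by selecting among observed responses. Their consistency theorems assume that the target lies in the support of the response distribution. We determine the separable metric spaces on which some loss, compatible with the topology, makes this assumption superfluous. They are exactly the spaces of topological dimension at most one. In dimension two or more, every compatible loss, symmetric or not, admits a finitely supported distribution for which all estimates of this kind are inconsistent. In dimension at most one, we construct a topologically equivalent metric for which both of their estimates are strongly consistent for every distribution. For this metric the mean estimate has expected excess risk at most $\sqrt{8/n}$.
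\end{abstract}

\section{Introduction}

Let $(\Y,\rho)$ be a nonempty separable metric space. A \emph{loss} is a Borel function $\ell:\Y\times\Y\to[0,\infty)$ with $\ell(y,y)=0$. Its first argument is the observation and its second is the prediction. For a finite measure $\mu$ on $\Y$ with support $S_\mu$, put
\[
R_\mu(y)=\int\ell(z,y)\,\mu(dz),\qquad R^*_\mu=\inf_{y\in\Y}R_\mu(y).
\]
A minimizer of $R_\mu$ is a \emph{Fr\'echet mean} of $\mu$. We omit the index when $\mu$ is the law of the response $Y$.

\citet{GHL} avoid the minimization over $\Y$ by searching only among finitely many copies of $Y$, called prototypes. The price is the \emph{support assumption}: the Fr\'echet mean, or the conditional Fr\'echet mean, must belong to the support of $Y$. This is the only restriction that they place on the law of the responses, apart from the existence of the target. We ask when it can be removed.

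Say that $\ell$ has the \emph{support property} if
\begin{equation}\label{SP}
\min_{s\in S_\mu}R_\mu(s)=R^*_\mu\qquad\text{for every finitely supported law }\mu.
\end{equation}
An estimate that selects among observed responses cannot be consistent for all laws unless \eqref{SP} holds. Here are some examples.

\begin{example}\label{ex:line}
Let $\Y=\R$ and $\ell(z,y)=\varphi(|z-y|)$, where $\varphi$ is concave, increasing and continuous with $\varphi(0)=0$. The risk is concave between consecutive atoms and monotone beyond the extreme ones, so \eqref{SP} holds. Concavity between atoms also gives \eqref{SP} for arc length on a circle.
\end{example}

\begin{example}\label{ex:mode}
For $\ell(z,y)=\IND_{\{z\ne y\}}$, the Fr\'echet mean of a finitely supported law is a mode. Thus \eqref{SP} holds on every space, but this loss ignores the topology.
\end{example}

\begin{example}\label{ex:net}
Let $\Y$ be a finite connected network with its path metric. Property \eqref{SP} fails for the uniform law on the three ends of a tripod. However, a median can always be found among the atoms and the vertices of the network \citep{Hak}. So a finite dictionary of extra candidates repairs the failure.
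\end{example}

\begin{example}\label{ex:plane}
Let $\Y=\R^2$ and $\ell(z,y)=\|z-y\|^\alpha$. For $\alpha=1$, the uniform law on the vertices of an equilateral triangle violates \eqref{SP}. For small $\alpha$ it no longer does. Moreover, comparing a point $y$ with its nearest atom shows that $\min_{S_\mu}R_\mu\le 2^\alpha R^*_\mu$ for every finitely supported $\mu$. One may therefore hope that a sufficiently concave loss, or one designed for the purpose, has the support property in the plane.
\end{example}

We show that no loss that respects the topology fulfils this hope. Call $\ell$ \emph{compatible} if, for every $p\in\Y$, every sequence $z_n\to p$ and every sequence $(y_n)$,
\begin{equation}\label{comp}
\ell(z_n,y_n)\to0\quad\Longleftrightarrow\quad y_n\to p.
\end{equation}
All metrics that induce the topology are compatible, and so are their positive powers. On a compact space, so is every continuous loss that is positive off the diagonal. Throughout, $\dim$ denotes the covering dimension.

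Minimization over the sample was studied by \citet{ST}. \citet{EJ} prove general limit theorems for it, in which the target is the minimizer over the support. \citet{CK} reach the unrestricted Bayes risk for metric losses by using $\eps$-nets of $\Y$. In location theory, \citet{WH} and \citet{BFS} study the norms for which a median lies in the convex hull of the data. None of these works asks which spaces admit some loss satisfying \eqref{SP}, and we are not aware of an earlier answer. A different connection between Fr\'echet means and topology, concerning uniqueness, is studied by \citet{HL}.

Our tools come from potential theory. If $\ell\le L$, then \eqref{SP} is Frostman's maximum principle for the kernel $L-\ell$; see \citet{CD}, \citet{Nin} and \citet{Fug}. The model for our lower bound is the fact that Brownian motion and other genuinely multidimensional L\'evy processes do not hit points \citep{Kes}. In our setting, however, no process, group structure or symmetry is given. Our construction uses Green functions of electrical networks, in the spirit of \citet{Kig} and of the inverse limits of \citet{BE}. The main difficulty there is to make the Green function constant on the diagonal. On finite networks, this requirement is related to the nonnegative resistance curvature of \citet{DL}.

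\paragraph{Contributions.}
\begin{enumerate}
\item In Section~\ref{sec:mean} we prove that no compatible loss has the support property when $\dim\Y\ge2$. Adding a fixed closed dictionary $D$ does not help as long as $\dim(\Y\setminus D)\ge2$ (Theorem~\ref{thm:lower}). Conversely, when $\dim\Y\le1$, some metric that induces the topology has the support property (Theorem~\ref{thm:metric}).
\item For bounded, continuous, symmetric losses, the support property gives the distribution-free rate $n^{-1/2}$ (Theorem~\ref{thm:rate}). On compact connected spaces of dimension at least two, with any continuous compatible loss, prototype estimates can be arbitrarily slow even under the support assumption (Theorem~\ref{thm:slow}).
\item In Section~\ref{sec:reg} we consider bounded losses that are continuous in the prediction. For these, the regression estimate of \citet{GHL}, with their condition on the number of cells, is strongly consistent for all distributions if and only if the support property holds (Theorem~\ref{thm:reg}).
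\end{enumerate}

\section{Prototype estimates of the Fr\'echet mean}\label{sec:mean}

Let $Y_1,Y_2,\dots$ and $Y'_1,Y'_2,\dots$ be independent copies of $Y$, and put $\Y_n=\{Y'_1,\dots,Y'_n\}$. All ties below are broken by the smallest index.

\paragraph{Algorithm 1 \citep{GHL}.} The estimate is
\[
\bar m_n=\argmin_{y\in\Y_n}R_n(y),\qquad R_n(y)=\frac1n\sum_{i=1}^n\ell(Y_i,y).
\]
More generally, a \emph{prototype estimate} is any rule, possibly randomized, whose $n$-th output is one of $Y_1,\dots,Y_n,Y'_1,\dots,Y'_n$. Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
Let $\ell$ be a compatible loss on a separable metric space $\Y$. Let $D\subset\Y$ be a closed set, possibly empty, with $\dim(\Y\setminus D)\ge2$. Then there is a finitely supported law $\mu$ such that
\[
\inf_{y\in S_\mu\cup D}R_\mu(y)>R^*_\mu .
\]
\end{theorem}

For this law, every prototype estimate has excess risk bounded below by a positive constant, for all $n$. The same holds for an estimate that knows $\mu$ and may also choose from $D$. Suppose that every nonempty open subset of $\Y$ has dimension at least two, as in a manifold or a Banach space of dimension at least two. Then a fixed dictionary can restore universal consistency only if it is dense. In this sense, the arbitrarily fine nets used by \citet{CK} are unavoidable.

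Example~\ref{ex:mode} shows that compatibility cannot be dropped. Example~\ref{ex:plane} shows that the relative gap cannot be bounded below in terms of the dimension alone.

The losses in \citet{GHL} are bounded and satisfy, for some $c,\alpha>0$,
\begin{equation}\label{GHLcond}
|\ell(y,y')-\ell(y,y'')|\le c\,\ell(y',y''),\qquad \ell(y,y')\le\rho(y,y')^\alpha .
\end{equation}
If such a loss is positive off the diagonal, it is compatible on every compact subset of $\Y$. Indeed, the second inequality gives one implication in \eqref{comp}. For the other, suppose that $z_n\to p$, $\ell(z_n,y_n)\to0$ and, along a subsequence, $y_n\to q$. Then
\[
\ell(p,q)\le\ell(p,z_n)+c\,\ell(z_n,y_n)+c^2\ell(y_n,q)\to0,
\]
so $q=p$. A violation of \eqref{SP} in a subset is also a violation in $\Y$. Hence, as soon as $\Y$ contains a topological square, the support assumption cannot be removed for any of these losses.

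The threshold in Theorem~\ref{thm:lower} is exact.

\begin{theorem}\label{thm:metric}
If $\Y$ is a separable metric space with $\dim\Y\le1$, then there is a metric $\ell\le1$ that induces the topology of $\Y$ and has the support property.
\end{theorem}

This covers networks, dendrites, the Sierpi\'nski carpet and the Menger sponge. The metric is in general different from $\rho$, as it must be in Example~\ref{ex:net}. The next two theorems describe the performance of prototypes on the two sides of the threshold.

\begin{theorem}\label{thm:rate}
Let $\ell\le L$ have the support property. Then, for every law of $Y$,
\[
R(\bar m_n)\to R^*\quad a.s.
\]
If $\ell$ is also continuous and symmetric, then, for every law of $Y$ and every $n$,
\[
\EXP\{R(\bar m_n)\}-R^*\le L\sqrt{8/n}.
\]
\end{theorem}

\begin{theorem}\label{thm:slow}
Let $\Y$ be compact and connected with $\dim\Y\ge2$, and let $\ell$ be continuous and compatible. For every sequence of positive numbers $a_n\to0$, there is a law of $Y$ that has a Fr\'echet mean in its support and for which every prototype estimate $\widehat m_n$ satisfies
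\[
\limsup_n\frac{R(\widehat m_n)-R^*}{a_n}=\infty\quad a.s.
\]
\end{theorem}

The slowness is caused by the prototypes. In the setting of Theorem~\ref{thm:slow}, the functions $\ell(\cdot,y)$ form a compact family in the supremum norm. Therefore the minimizer of $R_n$ over all of $\Y$ does have a distribution-free rate.

\section{Prototype estimates for Fr\'echet regression}\label{sec:reg}

Let $\X$ be another separable metric space, and let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$ in $\X\times\Y$. For measurable $f:\X\to\Y$, put
\[
R(f)=\EXP\{\ell(Y,f(X))\},\qquad R^*_{\rm reg}=\inf_fR(f).
\]
Let $(X'_j)$ and $(Y'_j)$ be i.i.d.\ sequences with the laws of $X$ and $Y$, independent of the data. Denote by $A_{k,1},\dots,A_{k,k}$ the Voronoi cells of the nuclei $X'_1,\dots,X'_k$.

\paragraph{Algorithm 2 \citep{GHL}.} This extension of the {\sc Proto-NN} rule of \citet{GW} sets, with $k=k_n$,
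\[
m_n(x)=\argmin_{y\in\Y_n}\sum_{i=1}^n\ell(Y_i,y)\IND_{\{X_i\in A_{k,j}\}}\qquad\text{for }x\in A_{k,j}.
\]

\begin{theorem}\label{thm:reg}
Let $\ell\le L$ be continuous in its second argument, and let $k_n\to\infty$ and $k_n\ln n/n\to0$. Then
\[
R(m_n)\to R^*_{\rm reg}\quad a.s.\quad\text{for every law of }(X,Y)
\]
if and only if $\ell$ has the support property.
\end{theorem}

Condition \eqref{GHLcond} implies the required continuity. The theorem needs no linear structure on $\Y$, no condition on ties, and no existence of the conditional Fr\'echet mean. Theorems~\ref{thm:lower}, \ref{thm:metric}, \ref{thm:rate} and~\ref{thm:reg} together give the following characterization.

\begin{corollary}
For a separable metric space $\Y$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\dim\Y\le1$.
\item[(ii)] For some bounded compatible loss, some prototype estimate satisfies $R(\widehat m_n)\to R^*$ in probability for every law of $Y$.
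\item[(iii)] For some bounded metric that induces the topology, Algorithms 1 and 2 are strongly consistent for all distributions, with $\X$ arbitrary and $k_n$ as in Theorem~\ref{thm:reg}.
\end{enumerate}
\end{corollary}

Our lower bounds concern estimates that select an existing point. They do not cover estimates that build new points from several responses, such as averages or coordinatewise medians.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:lower}}

Put $\Omega=\Y\setminus D$. Suppose, for a contradiction, that
\begin{equation}\label{H}
\inf_{S_\mu\cup D}R_\mu\le R_\mu(y)\qquad\text{for every finitely supported law $\mu$ and every }y\in\Y .
\end{equation}
We first use \eqref{H} to obtain Markov chains that reach nearby points with probability close to one. We then use the dimension to turn these chains into planar martingales. Finally, we show that these martingales would have too much quadratic variation.

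Let $W\subset\Omega$ be open. Call an open set $V\subset W$ \emph{$\eps$-deep in $W$} if
\[
2\ell(x,y)\le\eps\,\ell(x,z)\qquad\text{for all }x,y\in V,\ z\in W^c:=\Y\setminus W.
\]
Every $p\in W$ has such a neighborhood, for every $\eps>0$. Indeed, by \eqref{comp}, $\ell(x,z)$ is bounded away from zero for $x$ near $p$ and $z\in W^c$, while $\ell(x,y)\to0$ as $x,y\to p$. Open subsets of an $\eps$-deep set are $\eps$-deep. Note also that \eqref{comp} makes $\ell$ positive off the diagonal.

\subsection*{Construction of the Markov chains}

For a chain $(Z_t)$, write $T_A=\inf\{t\ge0:Z_t\in A\}$ and $T_x=T_{\{x\}}$.

\begin{lemma}\label{lem:chain}
Assume \eqref{H}, and let $F\subset\Omega$ be finite with $|F|\ge2$. There are a finite set $D_F\subset D$ and a Markov chain on $F\cup D_F$, absorbed in $D_F$, with the following property. If $V$ is $\eps$-deep in an open set $W\subset\Omega$ and $x,y\in V\cap F$, then $T_x\wedge T_{W^c}<\infty$ $\PROB_y$-a.s., and
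\begin{equation}\label{hit}
\PROB_y\{T_x<T_{W^c}\}\ge1-\eps .
\end{equation}
\end{lemma}

\noindent\emph{Proof.}
Let $\eta=\min\{\ell(x,y):x,y\in F,\ x\neq y\}>0$. For $x\in F$ and $z\in F\cup D$, put
\[
h_x(z)=\ell(x,z)+\eta\,\IND_{\{z\in F\setminus\{x\}\}} .
\]
Then $\ell(x,z)\le h_x(z)\le2\ell(x,z)$.

Fix $y\in F$. We claim that for every law $\mu$ on $F\setminus\{y\}$ there is $z\in(F\setminus\{y\})\cup D$ with
\begin{equation}\label{game}
\sum_x\mu(x)h_x(z)<\sum_x\mu(x)h_x(y)=R_\mu(y)+\eta .
\end{equation}
By \eqref{H}, one of two cases occurs. In the first, some $z\in S_\mu$ has $R_\mu(z)\le R_\mu(y)$. The left side of \eqref{game} is then $R_\mu(z)+\eta(1-\mu(z))$, and $\mu(z)>0$. In the second, $\inf_DR_\mu\le R_\mu(y)$. Then some $z\in D$ has $R_\mu(z)<R_\mu(y)+\eta$, and the left side is $R_\mu(z)$. This proves the claim.

Inequality \eqref{game} is an open condition on $\mu$. By compactness of the simplex, finitely many points $z$ serve for all $\mu$. The minimax theorem for matrix games now gives a law $P(y,\cdot)$ on these points such that
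\[
\sum_zP(y,z)h_x(z)<h_x(y)\qquad\text{for all }x\in F\setminus\{y\}.
\]
Use these laws as transition probabilities, and let $D_F$ consist of the points of $D$ that they charge. There are finitely many inequalities, so they all hold with a common margin $\gamma>0$.

Let $\theta=T_x\wedge T_{W^c}$. Since $D\subset W^c$, the chain is in $F\setminus\{x\}$ before time $\theta$. Hence $h_x(Z_{t\wedge\theta})+\gamma(t\wedge\theta)$ is a nonnegative supermartingale. It follows that $\EXP_y\{\theta\}<\infty$ and $\EXP_y\{h_x(Z_\theta)\}\le h_x(y)$. If no state lies in $W^c$, then \eqref{hit} follows at once. Otherwise, let $b>0$ be the minimum of $\ell(x,z)$ over the states $z\in W^c$. Then
\[
b\,\PROB_y\{T_{W^c}<T_x\}\le h_x(y)\le2\ell(x,y)\le\eps b,
\]
which is \eqref{hit}. \hfill$\square$

\subsection*{Construction of harmonic coordinates}

A \emph{partition} between two sets is a closed set whose complement is the union of two disjoint open sets, one containing each of them. Since $\dim\Omega\ge2$, the theorem on partitions \citep[Theorem 1.7.9]{Eng} provides two pairs $(A_1,B_1)$ and $(A_2,B_2)$ of disjoint closed subsets of $\Omega$ such that every partition between $A_1$ and $B_1$ meets every partition between $A_2$ and $B_2$. Applied to level sets, this has the following consequence. If $U=(u_1,u_2):\Omega\to[0,1]^2$ is continuous, with $u_i=0$ on $A_i$ and $u_i=1$ on $B_i$, then
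\begin{equation}\label{onto}
U(\Omega)\supset(0,1)^2 .
\end{equation}

Choose a countable dense set $Q\subset\Omega$ that contains dense subsets of $A_1,B_1,A_2$ and $B_2$. Choose finite sets $F_m\uparrow Q$. For the chain of Lemma~\ref{lem:chain} on $F_m$, define
\[
u_{m,i}(z)=\PROB_z\{T_{B_i}<T_{A_i}\},\qquad U_m=(u_{m,1},u_{m,2}).
\]
The function $u_{m,i}$ equals $0$ on $A_i$ and $1$ on $B_i$. It is harmonic for the chain at all other points of $F_m$.

Fix $i$, a point $p\in\Omega$ and $\eps>0$. We claim that $p$ has a neighborhood $V$ such that, for all large $m$, the oscillation of $u_{m,i}$ on $V\cap F_m$ is at most $\eps$. There are three cases.
\begin{itemize}
\item If $p\notin A_i\cup B_i$, take $V$ to be $\eps$-deep in $W=\Omega\setminus(A_i\cup B_i)$. For $x,y\in V\cap F_m$, optional stopping at $T_x\wedge T_{W^c}$ and \eqref{hit} give $|u_{m,i}(y)-u_{m,i}(x)|\le\eps$.
\item If $p\in A_i$, take $V$ to be $\eps$-deep in $\Omega\setminus B_i$, and choose $x\in V\cap A_i\cap Q$. Once $x\in F_m$, \eqref{hit} gives $u_{m,i}\le\eps$ on $V\cap F_m$.
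\item If $p\in B_i$, take $V$ to be $\eps$-deep in $\Omega\setminus A_i$, and choose $x\in V\cap B_i\cap Q$. Once $x\in F_m$, \eqref{hit} gives $u_{m,i}\ge1-\eps$ on $V\cap F_m$.
\end{itemize}

Pass to a subsequence along which $U_m$ converges at every point of $Q$. By the claim, the limit extends to a continuous map $U=(u_1,u_2):\Omega\to[0,1]^2$. By the choice of $Q$, we have $u_i=0$ on $A_i$ and $u_i=1$ on $B_i$. Thus \eqref{onto} holds. From now on let
\[
W=\Omega\setminus(A_1\cup B_1\cup A_2\cup B_2).
\]
The four removed sets are mapped to the boundary of the square, so $U(W)\supset(0,1)^2$.

\subsection*{Controlling the number of round trips}

Let $\lambda$ be Lebesgue outer measure on $\R^2$. By separability, $W$ is covered by countably many sets that are $\frac12$-deep in $W$. One of them, say $V_0$, satisfies
\[
a:=\lambda(U(V_0))>0 .
\]

Fix $\eps\in(0,1/4]$. Write $V_0$ as a countable union of sets $V_1,V_2,\dots$ that are $\eps$-deep in $W$. Lebesgue outer measure is continuous along increasing unions. So there is $J$ such that $E=V_1\cup\dots\cup V_J$ satisfies $\lambda(U(E))\ge a/2$. Choose $r>0$ with $a/(4\pi r^2)\ge J$.

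Take a maximal subset of $E\cap Q$ whose images under $U$ are at mutual distances greater than $r$. This subset is finite. The closed discs of radius $r$ around its images cover $U(E\cap Q)$, and hence $U(E)$. So it has at least $a/(2\pi r^2)$ points. Assign each of them to the first $V_j$ that contains it, and discard the points that are alone in their class. At most $J$ points are discarded. The remaining set $G$ satisfies
\begin{equation}\label{size}
|G|\ge\frac{a}{4\pi r^2},
\end{equation}
and every $x\in G$ has a partner $x'\in G\setminus\{x\}$ that lies in the same $V_j$.

Fix $m$ so large that $G\subset F_m$ and $\|U_m(x)-U_m(y)\|>r$ for all distinct $x,y\in G$. Start the $m$-th chain at a point of $G$, and let $\tau=T_{W^c}$. Define
\[
\sigma_0=0,\qquad \sigma_{k}=\inf\{t>\sigma_{k-1}:Z_t\in G\setminus\{Z_{\sigma_{k-1}}\}\},\qquad K=\#\{k\ge1:\sigma_k<\tau\},
\]
with $\sigma_k=\infty$ if $\sigma_{k-1}=\infty$. The process $M_t=U_m(Z_{t\wedge\tau})$ is a martingale with values in $[0,1]^2$. Its increments between successive stopping times are orthogonal, so
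\begin{equation}\label{upper}
r^2\,\EXP\{K\}\le\sum_{k\ge1}\EXP\{\|M_{\sigma_k}-M_{\sigma_{k-1}}\|^2\}\le2 .
\end{equation}

Now fix $x\in G$, with partner $x'$. Since $G\subset V_0$, \eqref{hit} shows that the chain reaches $x$ before time $\tau$ with probability at least $1/2$. Started at $x$, it reaches $x'$ and then returns to $x$ before time $\tau$ with probability at least $(1-\eps)^2\ge1-2\eps$. By the strong Markov property, the expected number of successive round trips $x\to x'\to x$ completed before $\tau$ is at least
\[
\frac12\sum_{j\ge1}(1-2\eps)^j=\frac{1-2\eps}{4\eps}\ge\frac1{8\eps}.
\]
Each round trip ends at one of the times $\sigma_k$, $k\ge1$, and $Z_{\sigma_k}=x$ at that time. Summing over $x\in G$ and using \eqref{size}, we obtain
\[
\EXP\{K\}\ge\frac{|G|}{8\eps}\ge\frac{a}{32\pi r^2\eps}.
\]
Together with \eqref{upper}, this gives $a\le64\pi\eps$. But $a>0$ does not depend on $\eps$, which is arbitrarily small. This contradiction proves the theorem. \hfill$\square$

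\subsection{Proof of Theorem \ref{thm:metric}}

We use two classical results \citep[Theorems 1.7.2 and 1.13.2]{Eng}. First, a separable metric space embeds in a compact metric space of the same dimension. Second, by Freudenthal's theorem, a compact metric space of dimension at most one is an inverse limit of finite polyhedra of dimension at most one, with piecewise linear bonding maps.

The conclusion of the theorem passes to subspaces, so we may assume that $\Y$ is compact. We then have finite graphs $N_n$, piecewise linear maps $\phi_n:N_n\to N_{n-1}$, and continuous maps $p_n:\Y\to N_n$ that together separate points and satisfy $p_{n-1}=\phi_n\circ p_n$.

We remove isolated vertices by attaching to each a new edge, on which $\phi_n$ is constant. All edges are given length one. Let $e_n$ be the number of edges of $N_n$. By repeating graphs, with identity maps between the copies, we may assume that
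\begin{equation}\label{div}
\sum_n\theta_n=\infty,\qquad\text{where }\theta_n=\frac1{64e_n}.
\end{equation}

We shall construct a continuous symmetric kernel $G\ge0$ on $\Y$ that satisfies the maximum principle, with $G(x,x)=1$ and $G(x,y)<1$ for $x\neq y$. The metric will be $1-G$. For a kernel $g$ and a finitely supported signed measure $\sigma$, write $g[\sigma]=\iint g\,d\sigma\,d\sigma$.

\subsection*{Controlling the diagonal of a local kernel}

For a graph $N$, let $H^1(N)$ be the space of continuous functions that belong to the Sobolev space $H^1$ on each edge. Primes denote derivatives along the edges.

\begin{lemma}\label{lem:local}
Let $N$ be a finite graph with $e$ edges and no isolated vertex, and let $\psi:N\to(0,\infty)$ be continuous. Let $\kappa$ be the reproducing kernel of $H^1(N)$ for the squared norm
\[
\Loc(v)=\int_N\frac8\psi\Big(\delta\,(v')^2+\frac{v^2}\delta\Big).
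\]
For all sufficiently small $\delta>0$,
\[
\frac{\psi(a)}{64e}\le\kappa(a,a)\le\frac{\psi(a)}2\qquad\text{for all }a\in N.
\]
\end{lemma}

\noindent\emph{Proof.}
We have $\kappa(a,a)=\sup_{v\neq0}v(a)^2/\Loc(v)$. Let $d$ be the path distance. Take $\delta\le1/2$ so small that $\psi(a)/2\le\psi(b)\le2\psi(a)$ whenever $d(a,b)\le\delta$.

The point $a$ is an end of a segment $I$ of length $\delta$ contained in an edge. Averaging the inequality $v(a)^2\le v(b)^2+\int_I2|vv'|$ over $b\in I$ gives
\[
v(a)^2\le2\int_I\Big(\delta(v')^2+\frac{v^2}\delta\Big)\le\frac{\psi(a)}2\,\Loc(v).
\]
For the lower bound, take $v=(1-d(a,\cdot)/\delta)_+$. Its support has length at most $2e\delta$. On this support the integrand of $\Loc(v)$ is at most $32/(\delta\psi(a))$. Thus $\Loc(v)\le64e/\psi(a)$, while $v(a)=1$. \hfill$\square$

\subsection*{Construction of the Green functions}

Given continuous functions $\psi_j>0$ on $N_j$ and numbers $\delta_j>0$, define, for $f=(f_1,\dots,f_n)$ in $H_n=\prod_{j\le n}H^1(N_j)$,
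\[
\En_n(f)=\sum_{j=1}^n\int_{N_j}\frac8{\psi_j}\Big(\delta_j(f'_j)^2+\frac{(f_j-f_{j-1}\circ\phi_j)^2}{\delta_j}\Big).
\]
Here $f_0\circ\phi_1$ means $0$. This is the energy of a network in which each graph is wired to the preceding one and the first graph is grounded.

Since $\phi_j$ is piecewise linear, composition with $\phi_j$ is a bounded map from $H^1(N_{j-1})$ to $H^1(N_j)$. By induction, $\En_n^{1/2}$ is a Hilbert norm equivalent to the product norm on $H_n$. For $a,b\in N_n$, let $g_n(a,b)$ be the inner product of the representers of the functionals $f\mapsto f_n(a)$ and $f\mapsto f_n(b)$. The kernel $g_n$ is symmetric. It is continuous because $H^1$ functions on a segment are uniformly $\frac12$-H\"older on bounded sets of $H^1$. Moreover,
\begin{equation}\label{dual}
g_n[\sigma]=\sup_{f\neq0}\frac{(\int f_n\,d\sigma)^2}{\En_n(f)}>0\qquad\text{for }\sigma\ne0 .
\end{equation}

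The usual truncation argument shows that, for every finitely supported law $\mu$ on $N_n$ and every $b\in N_n$,
\begin{equation}\label{max}
0\le\int g_n(a,b)\,\mu(da)\le\max_{s\in S_\mu}\int g_n(a,s)\,\mu(da).
\end{equation}
Indeed, let $u\in H_n$ represent the functional $f\mapsto\int f_n\,d\mu$. Then $u_n(b)=\int g_n(a,b)\mu(da)$, and $u$ is the unique minimizer of $\En_n(f)-2\int f_n\,d\mu$. Put $M=\max_{S_\mu}u_n$, so that $M\ge\int u_n\,d\mu=\En_n(u)\ge0$. Truncating all components of $u$ to $[0,M]$ does not increase $\En_n$ and does not decrease $\int u_n\,d\mu$. By uniqueness, $0\le u_n\le M$, which is \eqref{max}.

We now choose $\psi_n$ and $\delta_n$ recursively, keeping $g_n(a,a)<1$ for all $a\in N_n$. With the convention $g_0=0$, put
\[
\psi_n(a)=1-g_{n-1}(\phi_na,\phi_na)\in(0,1],\qquad \eps_n=2^{-n}\theta_n\min_{N_n}\psi_n .
\]
Let $\Loc_n$ and $\kappa_n$ be as in Lemma~\ref{lem:local} for $N_n$, $\psi_n$ and $\delta_n$. Define
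\[
\widetilde g_n(a,b)=g_{n-1}(\phi_na,\phi_nb)+\kappa_n(a,b).
\]
We claim that, if $\delta_n$ is small enough, then
\begin{equation}\label{compare}
(1-\eps_n)\,\widetilde g_n[\sigma]\le g_n[\sigma]\le(1+\eps_n)\,\widetilde g_n[\sigma]\qquad\text{for all }\sigma .
\end{equation}

For $n=1$ the two kernels coincide. For $n\ge2$, put $v=f_n-f_{n-1}\circ\phi_n$ and
\[
\widetilde\En_n(f)=\En_{n-1}(f_1,\dots,f_{n-1})+\Loc_n(v).
\]
In the coordinates $(f_1,\dots,f_{n-1},v)$ this form is an orthogonal sum. Therefore $\widetilde g_n[\sigma]$ is given by the supremum in \eqref{dual} with $\widetilde\En_n$ in place of $\En_n$. The only difference between the two forms is that $v'$ in $\widetilde\En_n$ is replaced by $v'+(f_{n-1}\circ\phi_n)'$ in $\En_n$. By the triangle inequality,
\[
\big|\En_n(f)^{1/2}-\widetilde\En_n(f)^{1/2}\big|^2\le\delta_n\int_{N_n}\frac8{\psi_n}\big((f_{n-1}\circ\phi_n)'\big)^2\le C_n\delta_n\,\widetilde\En_n(f).
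\]
The constant $C_n$ does not depend on $\delta_n$, because the integral is bounded by a fixed multiple of $\En_{n-1}(f_1,\dots,f_{n-1})$. This proves the claim.

Fix $\delta_n$ so that both \eqref{compare} and the conclusion of Lemma~\ref{lem:local} hold. Then $\widetilde g_n(a,a)=1-\psi_n(a)+\kappa_n(a,a)\le1$, and so $|g_n(a,a)-\widetilde g_n(a,a)|\le\eps_n\le\theta_n\psi_n(a)/2$. Lemma~\ref{lem:local} now gives
\begin{equation}\label{diag}
\frac{\psi_n(a)}4\le1-g_n(a,a)\le\Big(1-\frac{\theta_n}2\Big)\psi_n(a).
\end{equation}
The lower bound allows the recursion to continue. The upper bound and \eqref{div} show that $\max_a(1-g_n(a,a))\to0$.

\subsection*{Controlling the limit}

For $x,y\in\Y$, put $G_n(x,y)=g_n(p_nx,p_ny)$. Let $c_n=\prod_{j\le n}(1-\eps_j)$, which decreases to some $c_\infty>0$. By \eqref{compare}, $G_n[\sigma]\ge(1-\eps_n)G_{n-1}[\sigma]$ for every finitely supported signed measure $\sigma$ on $\Y$. Hence, for $n\ge m$, the kernel
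\[
G_n/c_n-G_m/c_m
\]
is positive semidefinite. Its diagonal tends to zero uniformly as $m,n\to\infty$, because $G_n(x,x)\to1$ uniformly. By the Cauchy--Schwarz inequality, the whole kernel tends to zero uniformly.

Thus $G_n$ converges uniformly to a continuous symmetric kernel $G\ge0$. It satisfies $G(x,x)=1$ and $G[\sigma]\ge c_\infty G_m[\sigma]$ for all $m$ and $\sigma$.

Put $\ell=1-G\le1$. If $x\ne y$, choose $m$ with $p_mx\ne p_my$, and let $\sigma$ have mass $1$ at $x$ and $-1$ at $y$. By \eqref{dual},
\[
2\ell(x,y)=G[\sigma]\ge c_\infty G_m[\sigma]>0 .
\]
Next, let $\mu$ be a finitely supported law on $\Y$. Apply \eqref{max} to its image under $p_n$ and let $n\to\infty$. This gives the support property \eqref{SP} for $\ell$.

For the uniform law on two points $x$ and $z$, property \eqref{SP} says that $\ell(x,z)\le\ell(x,y)+\ell(z,y)$ for all $y$. So $\ell$ is a metric. Being continuous on the compact space $\Y$, it induces the topology of $\Y$. \hfill$\square$

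\subsection{Proof of Theorem \ref{thm:rate}}

Let $R'_n$ be the risk under the empirical law of $Y'_1,\dots,Y'_n$. By \eqref{SP},
\begin{equation}\label{emp}
\min_{y\in\Y_n}R'_n(y)=\inf_{y\in\Y}R'_n(y).
\end{equation}

\subsection*{Controlling the approximation and estimation errors}

Given $Y'_j$, the variable $R'_n(Y'_j)$ is within $L/n$ of an average of $n-1$ i.i.d.\ variables with values in $[0,L]$ and mean $R(Y'_j)$. Hoeffding's inequality gives
\[
\PROB\Big\{\max_{y\in\Y_n}|R'_n(y)-R(y)|>\eps+L/n\Big\}\le2ne^{-2(n-1)\eps^2/L^2}.
\]
So this maximum tends to zero a.s. For each fixed $y$, \eqref{emp} and the strong law of large numbers then yield $\limsup_n\min_{\Y_n}R\le R(y)$ a.s. Letting $y$ run through a minimizing sequence, we get
\begin{equation}\label{approx}
\min_{y\in\Y_n}R(y)\to R^*\quad a.s.
\end{equation}
As in \citet{GHL}, the estimation error $R(\bar m_n)-\min_{\Y_n}R$ is at most $2\max_{\Y_n}|R_n-R|$. This tends to zero a.s.\ by Hoeffding's inequality and the union bound. The first assertion follows.

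\subsection*{Controlling the rate}

Let $\ell$ be continuous and symmetric. We first show that $\ell[\sigma]\le0$ for every finitely supported $\sigma$ of total mass zero. This is a finite version of the result of \citet{Nin} that the maximum principle implies positive definiteness, and we follow his variational idea.

Fix disjoint nonempty finite sets $A$ and $B$. Choose laws $\alpha$ on $A$ and $\beta$ on $B$ that maximize $\ell[\alpha-\beta]$. The first-order conditions show that $R_\alpha-R_\beta$ equals a constant $s$ on $S_\alpha$, and that $R_\beta-R_\alpha$ equals a constant $t$ on $S_\beta$. Hence $\ell[\alpha-\beta]=s+t$. By \eqref{SP}, $R_\alpha$ attains its infimum on $S_\alpha$, so $R^*_\alpha\ge s+R^*_\beta$. In the same way, $R^*_\beta\ge t+R^*_\alpha$. Therefore $s+t\le0$. Every nonzero $\sigma$ of mass zero is a multiple of a difference of two laws with disjoint supports, so the claim follows.

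By the theorem of \citet{Sch}, there is a map $\Phi$ into a Hilbert space with $\ell(z,y)=\|\Phi(z)-\Phi(y)\|^2$. It is bounded and continuous. Let $b=\EXP\{\Phi(Y)\}$, and let $b_n$ and $b'_n$ be the empirical means of $\Phi$ over the two samples. For all $y,y'\in\Y$,
\[
(R-R_n)(y)-(R-R_n)(y')=2\langle\Phi(y)-\Phi(y'),\,b_n-b\rangle\le2\sqrt L\,\|b_n-b\|,
\]
and the same holds with $R'_n$ and $b'_n$.

Let $\widetilde m$ minimize $R'_n$ over $\Y_n$. By \eqref{emp}, it also minimizes $R'_n$ over $\Y$. Since $R_n(\bar m_n)\le R_n(\widetilde m)$,
\[
R(\bar m_n)-R^*=\big(R(\bar m_n)-R(\widetilde m)\big)+\big(R(\widetilde m)-R^*\big)\le2\sqrt L\,\big(\|b_n-b\|+\|b'_n-b\|\big).
\]
Finally, $\EXP\{\|b_n-b\|^2\}=\EXP\{\ell(Y_1,Y_2)\}/(2n)\le L/(2n)$, and likewise for $b'_n$. Taking expectations gives the bound $L\sqrt{8/n}$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:slow}}

We add atoms of rapidly decreasing mass, as in the slow-rate constructions of \citet{Dev}. Let $L=\max\ell$. For a finitely supported measure $\nu$, put $\Delta(\nu)=\min_{S_\nu}R_\nu-R^*_\nu$. Theorem~\ref{thm:lower} provides a law $\nu_1$ with $\Delta(\nu_1)>0$.

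Suppose that $\nu_j$ has been defined and that $\Delta_j=\Delta(\nu_j)>0$. Choose $n_j>n_{j-1}$, where $n_0=0$, with $a_{n_j}\le\Delta_j/j$. Put
\[
t_j=\min\{\Delta_j/(2L),\ 2^{-j}/n_j\}.
\]
The function $R_{\nu_j}$ is continuous and nonconstant on a connected space. So there is a point $z_j$ with
\[
0<R_{\nu_j}(z_j)-R^*_{\nu_j}\le1/j .
\]
Define $\nu_{j+1}$ by adding to $\nu_j$ an atom at $z_j$ of mass $w_j>0$. We take $w_j\le2^{-j}\min_{i\le j}t_i$, and also so small that $\Delta(\nu_{j+1})>0$. This is possible because $R_{\nu_j}>R^*_{\nu_j}$ on the finite set $S_{\nu_j}\cup\{z_j\}$.

Let $\nu$ be the increasing limit of the $\nu_j$. The mass of $\nu-\nu_j$ is at most $t_j$, so $1\le\nu(\Y)\le2$ and
\[
0\le R_\nu-R_{\nu_j}\le Lt_j\le\Delta_j/2 .
\]
Let $Y$ have the law $\nu/\nu(\Y)$. We have $R_\nu(z_j)\le R^*_\nu+1/j+Lt_j$. Hence every limit point of $(z_j)$ is a Fr\'echet mean, and it lies in the support of $Y$.

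On $S_{\nu_j}$ we have $R_\nu\ge R^*_\nu+\Delta_j/2$, and therefore $R-R^*\ge\Delta_j/4\ge ja_{n_j}/4$. The probability that one of the $2n_j$ responses available at time $n_j$ falls outside $S_{\nu_j}$ is at most $2n_jt_j\le2^{1-j}$. By the Borel--Cantelli lemma, almost surely $R(\widehat m_{n_j})-R^*\ge ja_{n_j}/4$ for all large $j$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:reg}}

Suppose first that \eqref{SP} fails for a law $\mu$. Let $Y$ have the law $\mu$ and be independent of $X$. Then $R^*_{\rm reg}=R^*_\mu$. On the other hand, $R(m_n)\ge\min_{S_\mu}R_\mu>R^*_\mu$ a.s.\ for all $n$. So $m_n$ is not consistent.

Now assume \eqref{SP}. Let $\F_n$ be the set of functions that are constant on each cell $A_{k_n,j}$ and take values in $\Y_n$. The estimate $m_n$ minimizes the empirical risk over $\F_n$.

\subsection*{Controlling the estimation error}

This step is that of \citet{GHL}. Given the nuclei and the prototypes, $\F_n$ has at most $n^{k_n}$ members. By Hoeffding's inequality,
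\[
\PROB\Big\{R(m_n)-\min_{f\in\F_n}R(f)>2\eps\Big\}\le2n^{k_n}e^{-2n\eps^2/L^2}.
\]
The right side is summable, so the estimation error tends to zero a.s.

\subsection*{Controlling the approximation error}

Fix $\eps>0$, and let $\mu_X$ be the law of $X$. Every measurable $f:\X\to\Y$ is a pointwise limit of finitely valued measurable functions, by separability of $\Y$. Since $\ell$ is bounded and continuous in the prediction, some finitely valued function has risk at most $R^*_{\rm reg}+\eps$.

Let $E_1,\dots,E_J$ be the level sets of this function that have positive probability. Let $\mu_j$ be the law of $Y$ given $X\in E_j$. Then
\[
\sum_{j=1}^J\mu_X(E_j)R^*_{\mu_j}\le R^*_{\rm reg}+\eps .
\]
Applying \eqref{approx} to $\mu_j$ shows that the set $\{y:R_{\mu_j}(y)<R^*_{\mu_j}+\eps\}$ has positive $\mu_j$-measure. It therefore has positive measure under the law of $Y$. So almost surely it contains a member $s_j$ of the sequence $(Y'_i)$.

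By regularity of $\mu_X$, there are closed sets $C_j\subset E_j\cap S_{\mu_X}$ with $\mu_X(\bigcup_jC_j)\ge1-\eps$. They are disjoint, so they have disjoint open neighborhoods $O_j$. Define $f_n$ to be $s_j$ on every cell whose nucleus lies in $O_j$, and to be $Y'_1$ on the remaining cells. Almost surely, $f_n\in\F_n$ for all large $n$.

Almost surely, the sequence $(X'_i)$ is dense in $S_{\mu_X}$. Since $k_n\to\infty$, the nucleus nearest to a point $x\in C_j$ then converges to $x$. Hence $f_n(x)=s_j$ for all large $n$. By bounded convergence,
\[
\limsup_n\min_{f\in\F_n}R(f)\le\sum_{j=1}^J\mu_X(E_j)R_{\mu_j}(s_j)+L\eps\le R^*_{\rm reg}+(2+L)\eps\quad a.s.
\]
Letting $\eps\to0$ along a sequence completes the proof. \hfill$\square$

\begin{thebibliography}{99}
\small

\bibitem[Barlow and Evans(2004)]{BE}
M.~T. Barlow and S.~N. Evans. Markov processes on vermiculated spaces. In \emph{Random Walks and Geometry}, 337--348. De Gruyter, 2004.

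\bibitem[Ben\'{\i}tez et~al.(2002)]{BFS}
C.~Ben\'{\i}tez, M.~Fern\'andez and M.~L. Soriano. Location of the Fermat--Torricelli medians of three points. \emph{Trans. Amer. Math. Soc.}, 354:5027--5038, 2002.

\bibitem[Choquet and Deny(1956)]{CD}
G.~Choquet and J.~Deny. Mod\`eles finis en th\'eorie du potentiel. \emph{J. Analyse Math.}, 5:77--135, 1956.

\bibitem[Cohen and Kontorovich(2022)]{CK}
D.~Tsir Cohen and A.~Kontorovich. Learning with metric losses. In \emph{Conference on Learning Theory}, 2022.

\bibitem[Devriendt and Lambiotte(2022)]{DL}
K.~Devriendt and R.~Lambiotte. Discrete curvature on graphs from the effective resistance. \emph{J. Phys. Complex.}, 3:025008, 2022.

\bibitem[Devroye(1982)]{Dev}
L.~Devroye. Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 4:154--157, 1982.

\bibitem[Engelking(1978)]{Eng}
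R.~Engelking. \emph{Dimension Theory}. North-Holland, 1978.

\bibitem[Evans and Jaffe(2024)]{EJ}
S.~N. Evans and A.~Q. Jaffe. Limit theorems for Fr\'echet mean sets. \emph{Bernoulli}, 30:419--447, 2024. arXiv:2012.12859.

\bibitem[Fuglede(1960)]{Fug}
B.~Fuglede. On the theory of potentials in locally compact spaces. \emph{Acta Math.}, 103:139--215, 1960.

\bibitem[Gy\"orfi et~al.(2026)]{GHL}
L.~Gy\"orfi, P.~Humbert and B.~Le~Bars. Metric space valued Fr\'echet regression. arXiv preprint, February 2026.

\bibitem[Gy\"orfi and Weiss(2021)]{GW}
L.~Gy\"orfi and R.~Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. \emph{J. Mach. Learn. Res.}, 22(151):1--25, 2021.

\bibitem[Hakimi(1964)]{Hak}
S.~L. Hakimi. Optimum locations of switching centers and the absolute centers and medians of a graph. \emph{Oper. Res.}, 12:450--459, 1964.

\bibitem[Huckemann and Lytchak(2026)]{HL}
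S.~F. Huckemann and A.~Lytchak. Dense uniqueness and dense nonuniqueness of Fr\'echet means. arXiv:2610.11946, 2026.

\bibitem[Kesten(1969)]{Kes}
H.~Kesten. Hitting probabilities of single points for processes with stationary independent increments. \emph{Mem. Amer. Math. Soc.}, 93, 1969.

\bibitem[Kigami(2001)]{Kig}
J.~Kigami. \emph{Analysis on Fractals}. Cambridge University Press, 2001.

\bibitem[Ninomiya(1957)]{Nin}
N.~Ninomiya. \'Etude sur la th\'eorie du potentiel pris par rapport au noyau sym\'etrique. \emph{J. Inst. Polytech. Osaka City Univ. Ser. A}, 8:147--179, 1957.

\bibitem[Schoenberg(1938)]{Sch}
I.~J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 44:522--536, 1938.

\bibitem[Sverdrup-Thygeson(1981)]{ST}
H.~Sverdrup-Thygeson. Strong law of large numbers for measures of central tendency and dispersion of random variables in compact metric spaces. \emph{Ann. Statist.}, 9:141--145, 1981.

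\bibitem[Wendell and Hurter(1973)]{WH}
R.~E. Wendell and A.~P. Hurter. Location theory, dominance, and convexity. \emph{Oper. Res.}, 21:314--320, 1973.

\end{thebibliography}

\end{document}
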